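# Empirical likelihood posteriors for nonparametric conditional moment restricted models: the role of the prior tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study posteriors built from empirical likelihood, generalized empirical likelihood and exponentially tilted empirical likelihood when the parameter of a conditional moment restriction is a function. Under moment and prior mass conditions, they control the risk divided by the squared scale of the residual. We work out the consequences for nonparametric instrumental regression with a bounded response, a link condition, smoothness $s>1/2$, $q$ sieve coefficients with i.i.d. priors, and a number of moments proportional to $q$.

Suppose the sieve contains an unidentified direction and the prior has a tail index, possibly infinite. Then a slowly growing sieve gives posterior consistency for the identified region if and only if all prior moments are finite. With one such direction and a Student prior of finite variance, the posterior of the identified coefficients stays contiguous to their prior. With tails $\exp(-|b|^r)$ and ill-posedness of degree $a$, the best rate is $n^{-s/(2s+2a+1+2/r)}$, against $n^{-s/(2s+2a+1)}$ under point identification.

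When $\log n=O(q)$, the inconsistency extends to every likelihood that is bounded by one and obeys a uniform Wilks-type bound. It also occurs under point identification, for heavy-tailed infinite series priors with $O(\log n)$ moments. With at least $2q$ moments, a determinant factor restores the usual sieve rate whatever the tails.

## 1. Introduction

Let $(Z_i,W_i)$, $i\le n$, be i.i.d. copies of $(Z,W)$. The unknown function $g_0$ satisfies
$$E(\rho(Z,g_0)\mid W)=0 \tag{1.1}$$
for a known scalar residual $\rho$. The risk is $G(g)=E[E(\rho(Z,g)\mid W)^2]$. The identified region $\Theta_I=\{G=0\}$ may contain more than one function.

**Example 1.1** (Instrumental regression). Here $Z=(Y,X)$ and $\rho=Y-g(X)$. The scale of the residual grows with $g$.

**Example 1.2** (Instrumental quantile regression). Here $\rho=I_{(Y\le g(X))}-\gamma$ with $\gamma\in(0,1)$. The scale of the residual is bounded above and below.

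Liao and Jiang (2011) replace (1.1) by one moment for each cell of a partition, and combine a Gaussian limited information likelihood with a prior on sieve coefficients. They show that a slowly growing sieve gives consistency for $\Theta_I$, with no need for a shrinking prior, compactness or point identification. They expect empirical likelihood and its generalizations to work as well, and leave the question open. These likelihoods are attractive because they weight the moments automatically.

For Gaussian quasi-likelihoods, Kato (2013) obtained optimal rates in Example 1.1, and Kankanala (2025) treated nonlinear restrictions with Gaussian process priors. Bayesian empirical likelihood has been developed mainly for an identified parameter of finite dimension [Lazar (2003), Chernozhukov and Hong (2003), Schennach (2005), Chib, Shin and Simoni (2018, 2022)]. Chen, Christensen and Tamer (2018) and Andrews and Mikusheva (2022) use self-normalized quasi-posteriors under partial or weak identification. For unknown functions, the closest empirical likelihood results known to us concern point estimators [Otsu (2011), Chen, Pouzo and Powell (2019)].

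This paper shows that the answer to Liao and Jiang's question depends sharply on the tails of the prior. The heuristic reason is that empirical likelihood does not change when the residuals are rescaled. In Example 1.1, suppose $E(h(X)\mid W)=0$. Adding $th$ to $g$ leaves the population moments alone and multiplies the scale of the residual by about $|t|$. Each of the $q$ identified coefficients can then move $|t|$ times farther before the likelihood falls. The posterior gains a volume factor $|t|^q$, which only the tail of the prior opposes.

Under the assumptions of Section 4, with ill-posedness of degree $a$ and the best sieve dimension, the posterior distance to $\Theta_I$ behaves as follows.

| Identification | Prior tail | Distance to $\Theta_I$ |
|---|---|---|
| point | arbitrary | $n^{-s/(2s+2a+1)}$ |
| partial | $\exp(-x^r)$ | $n^{-s/(2s+2a+1+2/r)}$ |
| partial | polynomial | tends to infinity |

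Given at least $2q$ moments, the limited information likelihood attains the first rate in all three cases. The loss therefore comes from the choice of likelihood.

Two related facts are well known. Confidence sets that are robust to weak identification must sometimes be unbounded [Gleser and Hwang (1987), Dufour (1997)]. Volume effects can distort posteriors under diffuse priors in simultaneous equations [Kleibergen and van Dijk (1998)]. Here the priors are proper, the moment restriction is correct, and the effect persists as $n\to\infty$ at a fixed distribution. Our proofs use the numerator and denominator method [Ghosal, Ghosh and van der Vaart (2000)] and the prior mass argument for lower bounds of Castillo (2008).

Section 2 gives two general inequalities, and Section 3 applies them to (1.1). Section 4 contains the main results. Section 5 gives the correction, and Section 6 concludes. The longer proofs are in the Appendix.

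The letters $c,C$ denote positive constants that do not depend on $n$. We write $\Pi$ for the prior, which may depend on $n$, and $\Pi_n$ for the posterior. The notation $u(g)\lesssim_\Pi v(g)$ means that $\Pi_n(u>R_nv)\to^p0$ for every $R_n\to\infty$. The symbol $\asymp_\Pi$ means that this holds in both directions.

## 2. General posterior bounds

### 2.1. The likelihoods

Let $W\in[0,1]^d$. Divide the cube into $K=K_n$ congruent cubes, called cells, and let $j(i)$ be the cell containing $W_i$. Put $\rho_i=\rho(Z_i,g)$ and
$$S_j=\sum_{j(i)=j}\rho_i,\qquad V_j=\sum_{j(i)=j}\rho_i^2 .$$

Let $\psi:\mathbb R\to[-\infty,\infty)$ be concave and $C^3$ near zero, with $\psi(0)=0$ and $\psi'(0)=-\psi''(0)=1$. The generalized empirical likelihood [Newey and Smith (2004)] is
$$L(g)=\exp\Big\{-\sup_{\ell\in\mathbb R^K}\sum_i\psi(\ell_{j(i)}\rho_i)\Big\}. \tag{2.1}$$
The choice $\psi(x)=\log(1+x)$ gives the empirical likelihood ratio of Owen (1990). The choice $x-x^2/2$ gives continuous updating [Hansen, Heaton and Yaron (1996)].

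The exponentially tilted empirical likelihood of Schennach (2005) is
$$L(g)=\prod_i nw_i,\qquad w_i=\frac{e^{-\hat\ell_{j(i)}\rho_i}}{\sum_k e^{-\hat\ell_{j(k)}\rho_k}}, \tag{2.2}$$
where $\hat\ell$ minimizes the denominator. If there is no minimizer, $L(g)=0$.

Unless stated otherwise, all results hold for every likelihood of the form (2.1) or (2.2). The posterior is
$$\Pi_n(A)=I_n^{-1}\int_AL\,d\Pi,\qquad I_n=\int L\,d\Pi .$$

### 2.2. Two inequalities

The following assumption is in force throughout.

**Assumption 2.1.** (i) The cell probabilities satisfy $P_j\ge c/K$.

(ii) $|\rho(Z,g)|\le B(g)H(Z)$ with $0<B(g)<\infty$. Either $E(H^p\mid W)\le1$ for some $p\in[4,\infty)$, or $H\equiv1$, in which case we set $p=\infty$.

Let $m_K(W,g)$ be the conditional mean of $\rho(Z,g)$ given the cell of $W$. Define the cell risk and the *standardized risk* by
$$G_K(g)=E\,m_K(W,g)^2\le G(g),\qquad \mathcal R(g)=G_K(g)/B(g)^2 .$$

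**Lemma 2.1.** (a) *If $p=\infty$, then $EL(g)\le e^{-cn\mathcal R(g)}$. For any $p$, there are events $\Omega_n$, not depending on $g$, with $P(\Omega_n)\to1$ and*
$$E[L(g)I_{\Omega_n}]\le e^{-n\delta^2/8}\quad\text{whenever }\delta^2\le\mathcal R(g)\text{ and }\delta^2Kn^{2/p}\le c.$$

(b) *Fix $\kappa>0$. Suppose $E(\rho(Z,g)^2\mid W)\ge\kappa B(g)^2$ for $g\in A_n$, and $\sup_{A_n}(K/n+\mathcal R)Kn^{2/p}\to0$. Then, for each $M>0$, with probability at least $1-4/(\kappa M)-o(1)$,*
$$\int_{A_n}L\,d\Pi\ge\frac12\int_{A_n}e^{-M(K+n\mathcal R(g))}\,d\Pi(g).$$

Both bounds involve $\mathcal R$ rather than $G_K$. Neither needs an entropy condition.

## 3. Conditional moment restricted model

Let $\Pi$ be supported on a set $\mathcal H_n$ in a normed space, and let $d(g,\Theta_I)$ be the distance to $\Theta_I$.

**Theorem 3.1** (Risk and estimation consistency). *Suppose $K\le n\epsilon_n^2$, $\epsilon_n^2Kn^{2/p}\to0$ and, for some $\kappa>0$,*
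$$\Pi\{\mathcal R(g)\le\epsilon_n^2,\ E(\rho(Z,g)^2\mid W)\ge\kappa B(g)^2\text{ a.s.}\}\ge e^{-n\epsilon_n^2}.$$

(i) *Then $\mathcal R(g)\lesssim_\Pi\epsilon_n^2$.*

(ii) *If also $-\log\Pi(B>B_n)/(n\epsilon_n^2)\to\infty$, then $G_K(g)\lesssim_\Pi B_n^2\epsilon_n^2$.*

(iii) *If, in addition, for a given $\varepsilon>0$,*
$$B_n^2\epsilon_n^2+\sup_{g\in\mathcal H_n,\,B(g)\le B_n}(G-G_K)(g)=o\Big(\inf_{g\in\mathcal H_n,\,d(g,\Theta_I)\ge\varepsilon}G(g)\Big),$$
*then $\Pi_n(d(g,\Theta_I)<\varepsilon)\to^p1$.*

*Proof.* Lemma 2.1(b) gives $I_n\ge\exp\{-O_p(n\epsilon_n^2)\}$. It suffices to treat $R_n\to\infty$ so slowly that $R_n\epsilon_n^2Kn^{2/p}\to0$. By Lemma 2.1(a), Fubini's theorem and Markov's inequality, the integral of $L$ over $\{\mathcal R>R_n\epsilon_n^2\}$ is $O_p(e^{-R_nn\epsilon_n^2/8})$. This proves (i).

Since $L\le1$, the condition in (ii) gives $\Pi_n(B>B_n)\to^p0$. Parts (ii) and (iii) follow. ∎

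The condition in (iii) is a version of Liao and Jiang's distinguishing ability. In Example 1.2 we may take $B=H=1$ and $\kappa=\min(\gamma,1-\gamma)^2$, so no tail condition is needed. In Example 1.1 the bound grows with the scale of the residual. The next section shows that this loss is real.

## 4. Nonparametric instrumental variable regression

### 4.1. The model

Let $\rho=Y-g(X)$, and write $\|\cdot\|$ for $L^2$ and Euclidean norms. Put $Tg=E(g(X)\mid W)$, and let $T_Kg$ be the conditional mean of $g(X)$ given the cell.

**Assumption 4.1.** $Y$ is bounded and $\operatorname{Var}(Y\mid X,W)\ge c$. The density of $(X,W)$ with respect to the product of its marginals lies between $c$ and $C$.

Then $T$ is Hilbert–Schmidt, and
$$E(\rho(Z,g)^2\mid W)\asymp1+\|g\|^2. \tag{4.1}$$
For the lower bound, the left side is at least $c$ and also at least $c\|g\|^2-C$. We take $H=1$ and $B(g)=\|Y\|_\infty+\|g\|_\infty$.

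**Assumption 4.2.** (i) $h_1,\dots,h_\nu,\phi_1,\phi_2,\dots$ is a uniformly bounded orthonormal basis of $L^2(X)$, with $0\le\nu<\infty$. The $h_l$ span the null space of $T$.

(ii) $\|T\sum b_j\phi_j\|^2\asymp\sum\lambda_j^2b_j^2$, where $1\ge\lambda_1\ge\lambda_2\ge\cdots>0$.

(iii) The sieve dimension $q=q_n$ satisfies $q\le K\le Cq$, and $\|T_K\sum_{j\le q}b_j\phi_j\|^2\ge c\sum_{j\le q}\lambda_j^2b_j^2$.

Thus $\Theta_I=g_0+\operatorname{span}(h_l)$, where we choose $g_0=\sum b_j^0\phi_j$. Point identification means $\nu=0$. The $\lambda_j$ may decay arbitrarily fast, and they satisfy $\sum\lambda_j^2<\infty$. Put $\beta_q^2=\sum_{j>q}(b_j^0)^2$.

**Assumption 4.3.** $\beta_q=O(q^{-s})$ for some $s>1/2$. Moreover, $q\to\infty$ and $q^2\log n=o(n\lambda_q^2)$.

**Example 4.1.** On $[0,1]$, let $\phi_1=1$, $h_1=\sqrt2\cos\pi x$ and $\phi_j=\sqrt2\cos j\pi x$ for $j\ge2$. Give $(X,W)$ the density $1+c\sum_{j\ge2}j^{-a}\phi_j(x)\phi_j(w)$, with $a>1$ and $c$ small. For $K=2q$, the cell averages of $\phi_1,\dots,\phi_q$ are orthogonal and have norms at least $2/\pi$. Hence Assumption 4.2 holds with $\nu=1$ and $\lambda_j=j^{-a}$.

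**Assumption 4.4.** Under the prior,
$$g=\sum_{l\le\nu}t_lh_l+\sum_{j\le q}b_j\phi_j ,$$
and the coefficients are i.i.d. with a fixed bounded, continuous, positive density $f$.

The statistician need not know which basis functions are unidentified. Put
$$\sigma=\max(1,|t_1|,\dots,|t_\nu|),\qquad \bar F(x)=\int_{|b|>x}f(b)\,db.$$
We say that $f$ has *tail index* $\alpha\in[0,\infty]$ if $\bar F(2x)/\bar F(x)\to2^{-\alpha}$ as $x\to\infty$. For such $f$, all moments are finite exactly when $\alpha=\infty$.

### 4.2. Prior tails and posterior consistency

**Theorem 4.1** (Necessary and sufficient condition). *Under Assumptions 4.1–4.4, let $\nu\ge1$ and let $f$ have a tail index.*

(i) *If all moments of $f$ are finite, there is $\bar q_n\to\infty$ such that, whenever $q_n\le\bar q_n$,*
$$\Pi_n(d(g,\Theta_I)<\varepsilon)\to^p1\quad\text{for every }\varepsilon>0.$$

(ii) *If some moment of $f$ is infinite, then for every $q_n$ allowed by the assumptions,*
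$$d(g,\Theta_I)\gtrsim_\Pi\sqrt{q_n}.$$

Part (ii) leaves open whether the posterior at least learns the leading, strongly identified coefficients. The next theorem shows that it does not.

**Theorem 4.2** (Contiguity to the prior). *Under Assumptions 4.1–4.4, let $\nu=1$ and $q\log n=o(n^{1/8}\lambda_q)$. Suppose $f$ has finite variance and tail index $\alpha<\infty$. Then, for any Borel sets $A_n\subset\mathbb R^q$,*
$$\Pi(b\in A_n)\to0\quad\Longrightarrow\quad\Pi_n(b\in A_n)\to^p0.$$
*The same holds with $q>\alpha$ fixed, provided $g_0\in\operatorname{span}(\phi_1,\dots,\phi_q)$.*

**Remark 4.1.** (1) Take $A_n=\{|b_1-b_1^0|\le\delta_n\}$ for any $\delta_n\to0$. It follows that the posterior is inconsistent for the identified functional $E[g_0(X)\phi_1(X)]$. Risk consistency fails as well.

(2) The case of fixed $q$ is a correctly specified linear instrumental variable model. With Student priors on $2.5$ degrees of freedom, three identified coefficients and one unidentified coefficient are enough. There is no conflict with the parametric Bernstein–von Mises theorems, which assume point identification.

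### 4.3. Thin-tail priors and exact rates

**Theorem 4.3** (Exact rate). *Under Assumptions 4.1–4.4, let $\lambda_j=j^{-a}$. If $\nu=0$, put $\tau=1$. If $\nu\ge1$, assume $-\log\bar F(x)\asymp x^r$ for $x\ge1$ and some $r>0$, and put $\tau=q^{1/r}$. Let $\delta_n=\tau q^{a+1/2}/\sqrt n$. If $q^{-s}=O(\delta_n)$ and $\delta_n\to0$, then*
$$\sigma\asymp_\Pi\tau,\qquad d(g,\Theta_I)\asymp_\Pi\delta_n .$$

For $\nu=0$, the choice $q\asymp n^{1/(2s+2a+1)}$ gives $n^{-s/(2s+2a+1)}$, the usual minimax order [Chen and Reiss (2011)]. One unidentified direction changes the exponent.

**Corollary 4.1.** *Under Assumptions 4.1–4.4, let $\nu\ge1$, $\lambda_j=j^{-a}$, $-\log\bar F(x)\asymp x^r$ for $x\ge1$, and $\beta_q\asymp q^{-s}$. Then every allowed $q_n$ gives*
$$d(g,\Theta_I)\gtrsim_\Pi n^{-s/(2s+2a+1+2/r)}.$$
*This order is attained by $q\asymp n^{1/(2s+2a+1+2/r)}$.*

In particular, the nonshrinking normal prior of Liao and Jiang remains consistent here, but its best rate is $n^{-s/(2s+2a+2)}$.

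### 4.4. Other likelihoods

One might try to avoid the inconsistency by smoothing the empirical likelihood or by changing the instruments. This cannot succeed as long as a uniform Wilks-type bound is retained.

Call a jointly measurable statistic $\tilde L_n(g)\in[0,1]$ *calibrated* if, for each $\kappa>0$,
$$-\log\tilde L_n(g)=O_{P'}(q)$$
uniformly over pairs $(g,P')$ of the following kind. The function $g$ lies in the sieve, the law $P'$ has the given marginal of $W$, and
$$E'(\rho\mid W)=0,\qquad E'(\rho^2\mid W)\ge\kappa\|\rho\|_\infty^2>0,$$
where $\rho=\rho(Z,g)$ is bounded under $P'$. The proof of Lemma 2.1(b) shows that (2.1) and (2.2) are calibrated when $K=O(q)$ and $K^2=o(n)$.

**Theorem 4.4** (Calibrated likelihoods). *Under Assumptions 4.1, 4.2(i) and 4.4, let $\nu\ge1$, let $f$ have a finite tail index, and let $\log n=O(q)$. The posterior built from any calibrated $\tilde L_n$ satisfies $d(g,\Theta_I)\gtrsim_\Pi\sqrt q$.*

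### 4.5. Point identification

With an infinite series prior, ill-posedness supplies directions that are close enough to being unidentified.

**Theorem 4.5** (Heavy-tailed series priors). *Suppose Assumptions 4.1 and 4.2(i) hold with $\nu=0$. Let $K\to\infty$ with $K=O(\log n)$. Use the prior $g=\sum_{j\ge1}j^{-\chi}b_j\phi_j$, where $\chi>1$ and the $b_j$ are i.i.d. with a bounded density, a finite mean and a finite tail index. Then, for every $\delta\in(0,1/2)$,*
$$\Pi_n\big(\|g\|>n^{1/2-\delta},\ G(g)>n^{-\delta}\big)\to^p1 .$$

No link or smoothness condition is needed here.

## 5. Restoring the normalizing constant

A Gaussian density for $(S_1,\dots,S_K)$ with estimated variances contains a determinant, as in synthetic likelihood [Wood (2010)]. The likelihoods (2.1) and (2.2) have no such factor. Define
$$L^\dagger(g)=L(g)\prod_{j\le K}V_j(g)^{-1/2},\qquad L^{\rm LI}(g)=\exp\Big(-\frac12\sum_j\frac{S_j^2}{n_j}\Big),$$
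where $n_j$ is the number of observations in cell $j$. The second is the likelihood of Liao and Jiang.

**Theorem 5.1** (Arbitrary tails). *Under Assumptions 4.1–4.4, let $\lambda_j=j^{-a}$, $K\ge2q$ and $q\asymp n^{1/(2s+2a+1)}$. For every $\nu$ and $f$, the posteriors built from $L^\dagger$ and from $L^{\rm LI}$ satisfy*
$$\sigma\lesssim_\Pi1,\qquad d(g,\Theta_I)\lesssim_\Pi n^{-s/(2s+2a+1)}.$$

The correction requires no knowledge of the null space of $T$.

## 6. Conclusion and discussion

Empirical likelihood posteriors control the standardized risk. When the scale of the residual is fixed, as in quantile models, this is the cell risk up to a constant. When the parameter can enlarge the residual without changing its conditional mean, the prior tails determine both consistency and the rate. The limited information likelihood avoids this because its weights do not depend on $g$.

The sharp results assume a bounded response, a finite-dimensional null space contained in the sieve, and $K\asymp q$. Theorem 4.5 is proved only for $K=O(\log n)$. We have not determined the exact behavior when $K$ is much larger than $q$, nor the coverage of credible sets based on $L^\dagger$.

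## Appendix: Technical proofs

In proving a statement with $\lesssim_\Pi$, we may let $R=R_n\to\infty$ as slowly as we wish. We often use the fact that a ball of radius $x$ in $\mathbb R^k$ has volume at most $(Cx/\sqrt k)^k$.

### A.1. Proof of Lemma 2.1

Put $Q=\sum_jS_j^2/V_j$ and $\eta=\max_j(|S_j|/V_j)\max_i|\rho_i|$. Part (b) of the next lemma is a cellwise form of a standard expansion [Donald, Imbens and Newey (2003)].

**Lemma A.1.** *There is $c_0\in(0,1/4]$ with the following properties.*

(a) *If $x_i=\ell_{j(i)}\rho_i$ and all $|x_i|\le c_0$, then $L\le\prod_i(1-x_i+2x_i^2)$. In particular, $L\le1$.*

(b) *If all $V_j>0$ and $\eta\le c_0$, then $|\log L+Q/2|\le C\eta Q$.*

*Proof.* (a) For (2.1), use $e^{-\psi(x)}=1-x+x^2+O(|x|^3)$. For (2.2), the first-order conditions give $\sum w_i(1+x_i)=1$. The arithmetic–geometric mean inequality then gives $L\le\prod(1+x_i)^{-1}$.

(b) Cells with $S_j=0$ have maximizer zero. In any other cell, for $|\ell|\le4|S_j|/V_j$,
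$$\sum_{j(i)=j}\psi(\ell\rho_i)=\ell S_j-\tfrac12\ell^2V_j(1+O(\eta)).$$
This concave function vanishes at zero and is negative at both endpoints. Its supremum is therefore attained between them and equals $S_j^2(1+O(\eta))/(2V_j)$. This settles (2.1).

For (2.2), $\hat\ell$ is the maximizer for $\psi(x)=1-e^{-x}$. The first-order conditions give $\hat\ell_j=(S_j/V_j)(1+O(\eta))$, and
$$\sum_ie^{-\hat\ell_{j(i)}\rho_i}=n-\tfrac12Q(1+O(\eta)).$$
Since $Q/n\le\eta^2$,
$$\log L=-\sum_j\hat\ell_jS_j-n\log\Big(\frac1n\sum_ie^{-\hat\ell_{j(i)}\rho_i}\Big)=-\tfrac12Q(1+O(\eta)).\qquad∎$$

The likelihood is invariant under multiplication of $\rho$ by a nonzero constant. We may therefore assume $B(g)=1$. Let $\Omega_n=\{\max_iH(Z_i)\le n^{1/p}\}$. For finite $p$, $P(\Omega_n^c)\le E[H^pI_{(H^p>n)}]\to0$.

*Part (a).* If $p=\infty$, take $x_i=c_0m_K(W_i,g)\rho_i$. Then $E(1-x_i+2x_i^2)\le1-c_0G_K/2$.

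In general, take $x_i=\delta m_K(W_i,g)\rho_i/(4\sqrt{G_K})$. Since $m_K^2\le CKG_K$, we have $|x_i|\le c_0$ on $\Omega_n$. Also $Ex_i\ge\delta^2/4$ and $Ex_i^2\le\delta^2/16$. In both cases the factors $1-x_i+2x_i^2$ are positive and independent, so Lemma A.1(a) gives the claim.

*Part (b).* Fix $g\in A_n$. We have $EV_j\ge\kappa nP_j$ and $\operatorname{Var}V_j\le nP_j$. Thus $V_j\ge\kappa nP_j/2$ for all $j$, except with probability $O(K^2/n)=o(1)$.

The variable $U=\sum S_j^2/(nP_j)$ has mean at most $K+n\mathcal R$. Hence $U\le\kappa M(K+n\mathcal R)/2$, except with probability $2/(\kappa M)$. On these events and $\Omega_n$,
$$Q\le M(K+n\mathcal R),\qquad \eta^2\le CM(K/n+\mathcal R)Kn^{2/p}\to0 .$$
By Lemma A.1(b), the inequality $L\ge e^{-M(K+n\mathcal R)}$ fails with probability at most $2/(\kappa M)+o(1)$, uniformly on $A_n$. Measure the set of $g\in A_n$ where it fails by $e^{-M(K+n\mathcal R)}d\Pi$, and apply Fubini's theorem and Markov's inequality. ∎

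### A.2. Basic estimates for the sieve posterior

Write $\omega_j=1/(\sqrt n\lambda_j)$, $\omega=\omega_q$ and $\beta=\beta_q$. The assumptions give
$$q^2\omega^2\log n\to0,\qquad q\beta^2\to0,\qquad\sum|b_j^0|<\infty. \tag{A.1}$$
These also hold in the fixed-$q$ case of Theorem 4.2. This subsection does not otherwise use $q\to\infty$.

The risk $G_K$ does not depend on $t$. Let $b^*$ minimize it over $\mathbb R^q$, and put $g^*=\sum_{j\le q} b_j^*\phi_j$ and $\Delta=b-b^*$. By Pythagoras' theorem and Assumption 4.2,
$$n\{G_K(g)-G_K(g^*)\}\asymp\sum_j\Delta_j^2/\omega_j^2 .$$
At $b=(b_j^0)_{j\le q}$ we have $nG_K\le C\beta^2/\omega^2$. Thus $nG_K(g^*)\le C\beta^2/\omega^2$ and $\|b^*-(b^0_j)_{j\le q}\|\le C\beta$. By (A.1), $\|g^*\|_\infty\le C$. It follows that
$$\big|d(g,\Theta_I)-\|\Delta\|\big|\le C\beta,\qquad c\sigma\le B(g)\le C(\sigma+\sqrt q\|\Delta\|).$$

Let $\mu$ be the prior law of $t$. Define
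$$v(\sigma)=\prod_{j\le q}\min(1,\sigma\omega_j),\qquad N(\sigma)=q+\frac{\beta^2}{\sigma^2\omega^2}.$$

*The denominator.* Consider the set on which $|\Delta_j|\le\min(1,\sigma\omega_j)$ for all $j$. Given $t$, it has prior probability at least $c^qv(\sigma)$. On it, $B\asymp\sigma$ and $K+n\mathcal R\le CN(\sigma)$. By (4.1) and (A.1), Lemma 2.1(b) applies. For sufficiently large $M$ and all large $n$, with probability as close to one as desired,
$$I_n\ge\int v(\sigma)e^{-MN(\sigma)}\,d\mu. \tag{A.2}$$

*The numerator.* Let $\mathcal F_n=\{q\|\Delta\|^2\le\sigma^2\}$. Outside $\mathcal F_n$, Lemma 2.1(a) gives $EL\le\exp\{-c/(q\omega^2)\}$. Restricting (A.2) to $\sigma=1$ gives
$$I_n\ge\exp\{-O_p(q\log n+\beta^2/\omega^2)\}.$$
By (A.1), $\Pi_n(\mathcal F_n^c)\to^p0$. On $\mathcal F_n$,
$$EL(g)\le\exp\Big\{-c\sum_j\frac{\Delta_j^2}{\sigma^2\omega_j^2}\Big\}. \tag{A.3}$$

Put $\mathcal W(A)=E\int_{A\cap\mathcal F_n}L\,d\Pi$, so that $\Pi_n(A)\le O_p(\mathcal W(A))/I_n+o_p(1)$. Integrating (A.3) one coordinate at a time gives, for any Borel set $J$,
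$$\mathcal W(\sigma\in J)\le C^q\int_{\sigma\in J}v\,d\mu. \tag{A.4}$$
Using half of the exponent for the tail bound gives
$$\mathcal W(\|\Delta\|>R\sigma\omega\sqrt N)\le C^q\int ve^{-cR^2N}d\mu. \tag{A.5}$$
Since $N\ge q$, comparison of (A.5) with (A.2) shows that
$$\|\Delta\|+d(g,\Theta_I)\lesssim_\Pi\sqrt q\,\sigma\omega+\beta. \tag{A.6}$$

*Polynomial tails.* Suppose $\nu\ge1$ and $\alpha<\infty$. Fix an integer $D>\alpha$ and $\alpha'\in(\alpha,D)$. Iterating the definition of the tail index gives
$$\bar F(x)\le C(y/x)^{\alpha'}\bar F(y),\qquad0<x\le y. \tag{A.7}$$
Since $\mu(\sigma>x)\le C\bar F(x)$ for all $x>0$, we obtain, for $y>0$,
$$\int\min(1,\sigma/y)^Dd\mu=D\int_0^1w^{D-1}\mu(\sigma>wy)\,dw\le C\bar F(y). \tag{A.8}$$
For $\sigma\ge\sqrt n$ we have $v=1$ and $N\le Cq$. Hence (A.2) yields
$$I_n\ge e^{-O_p(q)}\bar F(\sqrt n). \tag{A.9}$$

### A.3. Proof of Theorem 4.1

(i) Put $x_*=1/(q\omega)=\sqrt n\lambda_q/q$ and $\theta=\sup_{x\ge x_*}\bar F(2x)/\bar F(x)$. The quantity $\theta^{1/q}$ is nondecreasing in $q$. For each fixed $q$, it tends to zero as $n\to\infty$. Hence there is $\bar q_n\to\infty$ such that $\theta^{1/q}\to0$ whenever $q\le\bar q_n$.

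For $\sigma\ge x_*$ we have $N\le q+q^2\beta^2\le Cq$. Thus $I_n\ge e^{-O_p(q)}v(x_*)\bar F(x_*)$. Since $v(2x)\le2^qv(x)$, (A.4) gives
$$\mathcal W(\sigma>2x_*)\le C^q\sum_{k\ge1}v(2^{k+1}x_*)\bar F(2^kx_*)\le C^qv(x_*)\bar F(x_*)\sum_{k\ge1}(4^q\theta)^k .$$
Therefore $\Pi_n(\sigma>2x_*)\le e^{O_p(q)}\theta+o_p(1)\to^p0$. Now (A.6) gives $d(g,\Theta_I)\lesssim_\Pi q^{-1/2}$, which proves consistency.

(ii) On $\{\|\Delta\|\le\sqrt q/R\}$, integrate the first $D$ coordinates using (A.3). Bound the integral over the others by the volume of a ball. With (A.8), this gives
$$\mathcal W(\|\Delta\|\le\sqrt q/R)\le C^qR^{D-q}\int\min(1,\sigma/\sqrt n)^Dd\mu\le C^qR^{D-q}\bar F(\sqrt n).$$
By (A.9), the posterior probability of this set is at most $e^{O_p(q)}R^{D-q}+o_p(1)\to^p0$. ∎

### A.4. Proof of Theorem 4.2

Write $h=h_1$ and $t=t_1$. Take $D\le q$, and put
$$x_1=\frac1{\omega\log n},\qquad\zeta=\frac{q\log n}{\lambda_q}=o(n^{1/8}).$$

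*Step 1: localization.* For $\sigma<x_1$ we have $v(\sigma)\le C(\sigma/\sqrt n)^D(\log n)^{D-q}$. Also $x_1/\sqrt n\le1/\log n$. Thus (A.4), (A.7) and (A.8) give
$$\mathcal W(\sigma<x_1)\le C^q(\log n)^{\alpha'-q}\bar F(\sqrt n).$$
By (A.9) and (A.6), the posterior concentrates on
$$\mathcal D_n=\{|t|\ge x_1,\ \|\Delta\|\le\sqrt q\,|t|\omega\log n\}.$$
On this set, $e_b=Y-\sum_{j\le q} b_j\phi_j(X)$ satisfies
$$\|e_b\|_\infty/|t|\le C(1+\sqrt q\|\Delta\|)/|t|\le C\zeta/\sqrt n .$$

*Step 2: expansion.* Let $1_j$ be the indicator of cell $j$, and put $w_j^2=E(h^21_j)\asymp P_j$. Define
$$\xi_j=\frac1{\sqrt n\,w_j}\sum_{j(i)=j}h(X_i),\qquad y_j(b)=\frac{E(e_b1_j)}{w_j},\qquad u=\frac{\sqrt n}t .$$
The vector $\xi$ has mean zero and identity covariance. Also $\|y\|^2\asymp G_K(g)$, and $\|uy\|\le C\zeta$ on $\mathcal D_n$.

By scale invariance, we may compute $L$ from the residual $h-e_b/t$. For a bounded function, the vector of centered cell sums divided by $\sqrt n\,w_j$ has expected squared norm $O(K)$. Apply this to $e_{b^*},\phi_1,\dots,\phi_q$ and use the Cauchy–Schwarz inequality. Uniformly on $\mathcal D_n$,
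$$\big\|(S_j/(\sqrt n\,w_j))_j-(\xi-uy)\big\|=O_p(\sqrt K\zeta/\sqrt n).$$

The cell sums of $h^2$ and of $1$ have relative errors $O_p(K/\sqrt n)$, simultaneously over all cells. Thus $V_j/(nw_j^2)=1+O_p(\zeta/\sqrt n)$ uniformly. It follows that
$$Q=\|\xi-uy\|^2+O_p(\zeta^3/\sqrt n),\qquad\eta=O_p(\zeta^2/\sqrt n),\qquad\eta Q=O_p(\zeta^4/\sqrt n).$$
By Lemma A.1(b), uniformly on $\mathcal D_n$,
$$L=(1+o_p(1))\,e^{-\|\xi\|^2/2}\Lambda,\qquad\Lambda=\exp\{u\,\xi^Ty-u^2\|y\|^2/2\}.$$

*Step 3: denominator.* The density $f$ has finite variance and $\sum\lambda_j^2<\infty$. So the prior means of $\|y\|^2$ and $\|\Delta\|^2/q$ are bounded. The subset of $\mathcal D_n$ where $|t|\ge\sqrt n$ and $\|y\|\le C$ therefore has prior mass at least $\bar F(\sqrt n)/2$, for large $C$ and $n$. Jensen's inequality on that subset gives
$$\int_{\mathcal D_n}\Lambda\,d\Pi\ge e^{-O_p(1)}\bar F(\sqrt n).$$

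*Step 4: numerator.* Let $\Gamma$ be the orthogonal projection onto the span of $\partial y/\partial b_1,\dots,\partial y/\partial b_D$. Then $E\|\Gamma\xi\|^2=D$. Put $y^\perp=y-\Gamma y$ and $z=\|u\Gamma y\|$. On $\{\|\Gamma\xi\|\le M\}$,
$$\Lambda\le e^{Mz-z^2/2}\exp\{u\,\xi^Ty^\perp-u^2\|y^\perp\|^2/2\}.$$

The variable $u\xi^Ty^\perp$ is a sum of independent centered terms bounded by $C\zeta\sqrt{K/n}$. Its variance is $u^2\|y^\perp\|^2\le C\zeta^2$. So the last exponential has expectation $1+o(1)$, uniformly on $\mathcal D_n$.

Also $e^{Mz-z^2/2}\le C_M\min(1,z^{-D})$. Integrating over $t$ by (A.8) and (A.7), we get
$$E\Big[I_{(\|\Gamma\xi\|\le M)}\int_{\mathcal D_n\cap\{b\in A_n\}}\Lambda\,d\Pi\Big]\le C_M\bar F(\sqrt n)\int_{b\in A_n}(1+\|\Gamma y\|^{-\alpha'})\,d\Pi .$$

Given the other coefficients, $\Gamma y$ is an affine function of $(b_1,\dots,b_D)$ whose smallest singular value is at least $c\lambda_D$. It therefore has a uniformly bounded density in dimension $D>\alpha'$. Hence $\|\Gamma y\|^{-\alpha'}$ is uniformly integrable, and the last integral tends to zero. Combine this with Step 3 and let $M\to\infty$. ∎

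### A.5. Proofs of Theorem 4.3 and Corollary 4.1

Since $q!\ge(q/e)^q$,
$$e^{-aq}\min(1,\sigma\omega)^q\le v(\sigma)\le(\sigma\omega)^q.$$
Note that $\delta_n=\sqrt q\,\tau\omega$. If $q^{-s}=O(\delta_n)$, then $N(\sigma)\le Cq$ for $\sigma\ge\tau$. Also $\mu(\sigma\ge\tau)\ge e^{-Cq}$. Thus
$$I_n\ge e^{-O_p(q)}\min(1,\tau\omega)^q. \tag{A.10}$$
The prior mass of $\{d(g,\Theta_I)\le x\}$ is at most $(Cx/\sqrt q)^q$, and $L\le1$. Hence
$$d(g,\Theta_I)\gtrsim_\Pi\min(\sqrt q,\delta_n). \tag{A.11}$$

Now let $\delta_n\to0$, so that $\tau\omega\le1$ eventually. For $\nu\ge1$, (A.4) gives $\mathcal W(\sigma\le\tau/R)\le(C\tau\omega/R)^q$. For large $R$, it also gives
$$\mathcal W(\sigma>R\tau)\le\sum_{k\ge0}(C2^kR\tau\omega)^qe^{-c(2^kR)^rq}\le(\tau\omega)^qe^{-cR^rq}.$$
By (A.10), $\sigma\asymp_\Pi\tau$. This is trivial when $\nu=0$. The upper bound on $d(g,\Theta_I)$ follows from (A.6), and the theorem is proved.

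For the corollary, let $q_*=n^{1/(2s+2a+1+2/r)}$ and argue along subsequences. If $q\le q_*$, every sieve function has $d(g,\Theta_I)\ge\beta_q\ge cq_*^{-s}$. If $q\ge q_*$, then $\delta_n\ge q_*^{-s}\ge q^{-s}$, and (A.11) applies. For $q\asymp q_*$, Theorem 4.3 gives the matching upper bound. ∎

### A.6. Proof of Theorem 4.4

We use a change of measure in the manner of Dufour (1997). Let $A$ be the set where $|t_1|\ge n^2q$ and all other coefficients lie in $[-1,1]$. Since $\log n=O(q)$, (A.7) gives $\Pi(A)\ge e^{-Cq}$.

For $g\in A$ we have $|E(\rho\mid W)|\le Cq$ and $|E(\rho h_1\mid W)|\ge c|t_1|$. Define
$$\frac{dP'}{dP}=1-h_1(X)\frac{E(\rho\mid W)}{E(\rho h_1\mid W)}=1+O(n^{-2}).$$
Because $Th_1=0$, $P'$ is a probability law with the same marginal of $W$. Under it, $E'(\rho\mid W)=0$. By (4.1), $E'(\rho^2\mid W)\ge c\|\rho\|_\infty^2$.

The laws of the sample under $P$ and $P'$ differ by $O(1/n)$ in total variation. Calibration therefore gives $-\log\tilde L_n(g)=O_p(q)$ under $P$, uniformly in the choice of $g\in A$. The Fubini argument of Lemma 2.1(b) yields $\int\tilde L_n\,d\Pi\ge e^{-O_p(q)}$.

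Finally, $\tilde L_n\le1$, and $\{d(g,\Theta_I)\le\sqrt q/R\}$ has prior mass at most $(C/R)^q$. ∎

### A.7. Proof of Theorem 4.5

Write $g_j=j^{-\chi}b_j$. Since $\sum\|T\phi_j\|^2<\infty$, some $k\le n$ has $\|T\phi_k\|^2\le C/n$. Consider the set
$$\Big\{|g_k|\ge\sqrt n,\ \sum_{j\ne k}|g_j|\le C\Big\}.$$
Its prior mass is at least $\bar F(n^{\chi+1/2})/2\ge n^{-C}$. On it, $B\asymp\|g\|\asymp|g_k|$ and $\mathcal R\le C/n$. Lemma 2.1(b) and $K=O(\log n)$ give $I_n\ge n^{-O_p(1)}$. It thus suffices to cover the exceptional set by sets on which $E\int L\,d\Pi$ is smaller than every power of $n$.

The cells shrink, so $T_K\to T$ strongly. As $T$ is injective, $T_K$ is eventually bounded below on $\operatorname{span}(\phi_1,\dots,\phi_D)$, for each fixed $D$. Conditioning on the remaining coefficients gives
$$\Pi(G_K\le n^{-\delta/2})=O(n^{-\delta D/4}).$$
Since $D$ is arbitrary, this set is negligible. It contains $\{G\le n^{-\delta}\}$.

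Next put $x=n^{1/2-\delta}$ and $U=\sum_j|g_j|I_{(|g_j|\le x)}/x$. The summands are independent, lie in $[0,1]$, and have bounded total mean. Thus $\int e^Ud\Pi\le C$, and $\Pi(U>n^{\delta/2})\le Ce^{-n^{\delta/2}}$.

On the rest of $\{\|g\|\le x\}$ we have $B^2\le Cn^{1-\delta}$ and $G_K>n^{-\delta/2}$. There Lemma 2.1(a) gives $EL\le\exp(-cn^{\delta/2})$. ∎

### A.8. Proof of Theorem 5.1

Here $\beta^2/\omega^2\le Cq$, so $N\asymp q$. The target rate is $\sqrt q\,\omega$. Let $A=\{\sigma=1,\ |\Delta_j|\le\omega_j\text{ for all }j\}$. Its prior mass is at least $(c\omega)^q$.

*The likelihood $L^\dagger$.* Each $V_j$ is a quadratic form in $(1,t,b)$. By Bernstein's inequality, with probability tending to one, all entries of all $K$ matrices are within $C\sqrt{nP_j\log n}$ of their means. Since $q\lambda_q^2\le C$, Assumption 4.3 gives $q^3\log n=o(n)$. The errors in operator norm are therefore $o(nP_j)$.

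By (4.1), $V_j\asymp nP_j(1+\|g\|^2)$ uniformly in $j$ and $g$. After removing a factor that does not depend on $g$,
$$L^\dagger=e^{O(q)}(1+\|g\|)^{-K}L\le e^{Cq}\sigma^{-2q}L .$$
Lemma 2.1(b) on $A$ bounds the denominator below by $e^{-O_p(q)}\omega^q$. The set $\mathcal F_n^c$ remains negligible.

In (A.4) and (A.5), $v(\sigma)$ is now replaced by $\sigma^{-2q}v(\sigma)\le(\omega/\sigma)^q$. The resulting bounds for $\{\sigma>R\}$ and $\{\|\Delta\|>R\sigma\omega\sqrt N\}$ are $(C\omega/R)^q$ and $(C\omega)^qe^{-cR^2q}$. Both claims follow.

*The likelihood $L^{\rm LI}$.* For a function $\varphi$, let $z(\varphi)$ be the vector of its cell sums divided by $\sqrt{nP_j}$. With probability tending to one, $n_j\asymp nP_j$ for all $j$, and so $-\log L^{\rm LI}\asymp\|z(\rho)\|^2$. Write
$$\rho=(Y-g^*)-h_t-\phi_\Delta,\qquad h_t=\sum t_lh_l,\qquad\phi_\Delta=\sum\Delta_j\phi_j .$$
Second moments give $\|z(Y-g^*)\|^2=O_p(q)$. They also give, uniformly in $\Delta$,
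$$\|z(\phi_\Delta)-Ez(\phi_\Delta)\|=O_p(q)\|\Delta\|=o_p(1)\|Ez(\phi_\Delta)\|,$$
because $\|Ez(\phi_\Delta)\|^2\asymp\sum\Delta_j^2/\omega_j^2$ and $q\omega\to0$.

Let $\Gamma$ project onto the orthogonal complement of $\{Ez(\phi_\Delta):\Delta\in\mathbb R^q\}$. Its rank is at least $K-q\ge q$. For $\|t\|=1$, the vector $z(h_t)$ is centered and has diagonal covariance with entries of order one. Hence $\|\Gamma z(h_t)\|^2$ and $\|z(h_t)\|^2$ have means of order $q$ and variances $O(K+K^2/n)=O(q)$.

Since $\nu$ is fixed, polarization shows that both quadratic forms are of order $q\|t\|^2$ for all $t$, with probability tending to one. On that event,
$$\|z(h_t)+Ez(\phi_\Delta)\|\ge\max\big\{c\sqrt q\|t\|,\ \|Ez(\phi_\Delta)\|-C\sqrt q\|t\|\big\}.$$
Consequently,
$$L^{\rm LI}\le\exp\{O_p(q)-cq\|t\|^2-c\|\Delta\|^2/\omega^2\}$$
everywhere, while $L^{\rm LI}\ge e^{-O_p(q)}$ on $A$. Integrating, the posterior mass of $\{q\|t\|^2+\|\Delta\|^2/\omega^2>R^2q\}$ is at most $e^{O_p(q)-cR^2q}\to^p0$. ∎

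## References

Andrews, I. and Mikusheva, A. (2022). Optimal decision rules for weak GMM. *Econometrica* **90**.

Castillo, I. (2008). Lower bounds for posterior rates with Gaussian process priors. *Electron. J. Stat.* **2**.

Chen, X., Christensen, T. M. and Tamer, E. (2018). Monte Carlo confidence sets for identified sets. *Econometrica* **86**.

Chen, X., Pouzo, D. and Powell, J. L. (2019). Penalized sieve GEL for weighted average derivatives of nonparametric quantile IV regressions. *J. Econometrics* **213**.

Chen, X. and Reiss, M. (2011). On rate optimality for ill-posed inverse problems in econometrics. *Econometric Theory* **27**.

Chernozhukov, V. and Hong, H. (2003). An MCMC approach to classical estimation. *J. Econometrics* **115**.

Chib, S., Shin, M. and Simoni, A. (2018). Bayesian estimation and comparison of moment condition models. *J. Amer. Statist. Assoc.* **113**.

Chib, S., Shin, M. and Simoni, A. (2022). Bayesian estimation and comparison of conditional moment models. *J. R. Stat. Soc. B* **84**.

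Donald, S. G., Imbens, G. W. and Newey, W. K. (2003). Empirical likelihood estimation and consistent tests with conditional moment restrictions. *J. Econometrics* **117**.

Dufour, J.-M. (1997). Some impossibility theorems in econometrics with applications to structural and dynamic models. *Econometrica* **65**.

Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. *Ann. Statist.* **28**.

Gleser, L. J. and Hwang, J. T. (1987). The nonexistence of $100(1-\alpha)\%$ confidence sets of finite expected diameter in errors-in-variables and related models. *Ann. Statist.* **15**.

Hansen, L. P., Heaton, J. and Yaron, A. (1996). Finite-sample properties of some alternative GMM estimators. *J. Bus. Econom. Statist.* **14**.

Kankanala, S. (2025). Generalized Bayes in conditional moment restriction models. arXiv:2510.01036.

Kato, K. (2013). Quasi-Bayesian analysis of nonparametric instrumental variables models. *Ann. Statist.* **41**.

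Kleibergen, F. and van Dijk, H. K. (1998). Bayesian simultaneous equations analysis using reduced rank structures. *Econometric Theory* **14**.

Lazar, N. A. (2003). Bayesian empirical likelihood. *Biometrika* **90**.

Liao, Y. and Jiang, W. (2011). Posterior consistency of nonparametric conditional moment restricted models. *Ann. Statist.* **39** 3003–3031.

Newey, W. K. and Smith, R. J. (2004). Higher order properties of GMM and generalized empirical likelihood estimators. *Econometrica* **72**.

Otsu, T. (2011). Empirical likelihood estimation of conditional moment restriction models with unknown functions. *Econometric Theory* **27**.

Owen, A. (1990). Empirical likelihood ratio confidence regions. *Ann. Statist.* **18**.

Schennach, S. M. (2005). Bayesian exponentially tilted empirical likelihood. *Biometrika* **92**.

Wood, S. N. (2010). Statistical inference for noisy nonlinear ecological dynamic systems. *Nature* **466**.
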